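\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\def\real{\mathbb{R}}
\def\E{\mathbb{E}}
\def\e{\epsilon}
\begin{document}
\begin{center}
\bf\Large Necessary and sufficient conditions for the limit formula\\
of relative R\'{e}nyi entropy\\ in a non-regular location shift family
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Hayashi calculated the limit of the relative R\'{e}nyi entropy between a density and its small shift, for smooth densities with power singularities at the ends of an interval. We give necessary and sufficient conditions for his formula, for measurable densities in any dimension and for regularly varying rates. The formula turns out to be a lower bound, and equality at one order forces uniform convergence at all orders. When the index of the rate lies between $1$ and $2$, our characterization requires no assumption on the density or on its support.
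\end{abstract}

\section{Introduction}
When the support of a distribution moves with the parameter, the Kullback--Leibler divergence between neighboring distributions is typically infinite, and the Fisher information may be infinite too. The relative R\'{e}nyi entropy
\[
I^s(p\|q):=-\log\int p^s(x)q^{1-s}(x)\,dx\qquad(0<s<1)
\]
remains available, and Akahira \cite{Ak} used it to measure information in such families. Hayashi \cite[Theorems 1 and 2]{H1} found its leading term for $f_\theta(x)=f(x-\theta)$, where $f$ is a $C^3$ density on an interval or a half-line which behaves like $A_it^{\kappa-1}$ at distance $t$ from the $i$-th end. He also imposed asymptotic conditions on $f'$ and $f''$ and, for the half-line, four integrability conditions. With $B$ the beta function, put
\begin{align*}
C_\kappa(s)&:=\begin{cases}
s\bigl(1-s(\kappa-1)\bigr)B\bigl(s+\kappa(1-s),2-\kappa\bigr)&0<\kappa<2\\
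s(1-s)/2&\kappa=2,
\end{cases}\\
\Phi(s)&:=c_1C_\kappa(s)+c_2C_\kappa(1-s).
\end{align*}
His four non-regular cases can then be written as one formula,
\begin{equation}\label{main}
\lim_{\e\to+0}\frac{I^s(f_\theta\|f_{\theta+\e})}{g(\e)}=\Phi(s)
\quad\hbox{uniformly for }0<s<1.
\end{equation}
Here $g(\e)=\e^\kappa$ and $c_i=A_i/\kappa$ if $\kappa<2$, while $g(\e)=-\e^2\log\e$ and $c_i=A_i$ if $\kappa=2$. His remaining case $\kappa>2$ has finite Fisher information. It belongs to the classical theory of differentiability in quadratic mean, and we do not treat it.

Related limits occur in the study of likelihood ratios. Ibragimov and Has'minskii \cite[Chapters V and VI]{IH} treated jumps and power singularities. For the latter they assumed a continuous coefficient whose square root satisfies a weighted $L^2$ H\"older condition. Weibull type densities, including slowly varying coefficients, were studied by Janssen and Reiss \cite{JR}, Janssen and Mason \cite{JM}, and Marohn \cite{Ma}, and discontinuous families by Pflug \cite{Pf}. Lin, Martin and Yang \cite{LMY} applied the limit at $s=1/2$ to experimental design. These calculations start from a prescribed pointwise form of the density near its singularities.

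In this paper, we ask which densities satisfy (\ref{main}). We allow any dimension and any regularly varying $g$, and we prescribe no pointwise form. Theorem \ref{t1} shows that the mass near the boundary already forces $\Phi$ to be a lower bound, and it characterizes equality. Theorem \ref{t2} removes all standing assumptions when $1<\kappa<2$. For an interval or a half-line, Theorem \ref{t3} characterizes (\ref{main}) for every $\kappa<2$. It also shows that the derivative conditions of \cite{H1} can be replaced by one upper bound on a truncated Fisher information. Theorem \ref{t4} calculates the limit on an arbitrary convex body.

Our method is adapted from the ground state representations used for sharp fractional Hardy inequalities by Frank and Seiringer \cite{FS} and Bogdan and Dyda \cite{BD}. Indeed, for $\kappa<2$, the half-line constant of \cite{BD} equals $(2C_\kappa(1/2)-1)/\kappa$. The reduction to chords follows Loss and Sloane \cite{LS}, our weight on a chord is the square of the one used by Dyda \cite{Dy}, and Bregman versions of these inequalities are found in \cite{KL,BDS}. Those inequalities integrate over all shifts, in both directions. For (\ref{main}), we need an identity for a single shift, in which the two ends of a chord have different constants, and we need to analyze asymptotic equality.

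\section{General support case}\label{s2}
Let $f$ be a Borel probability density on $\real^d$, let $X$ have density $f$, and put $\Omega:=\{f>0\}$. We fix $v\ne0$ and write $f_\theta(x):=f(x-\theta v)$ and $I^s(\e):=I^s(f_\theta\|f_{\theta+\e})$. We also fix $c_1,c_2\ge0$ and a positive measurable function $g$ such that $g(z\e)/g(\e)\to z^\kappa$ for all $z>0$, where $0<\kappa\le2$. Unspecified limits are taken as $\e\to+0$, and $\beta:=\kappa-1$. Define
\[
m_1(\e):=P(X-\e v\notin\Omega),\qquad m_2(\e):=P(X+\e v\notin\Omega).
\]
These quantities do not depend on the version of $f$.

We say that $\Omega$ is {\it open along $v$} if it meets every line parallel to $v$ in a relatively open set. The components of these sets are called chords. In this case, we define, for $x\in\Omega$,
\[
\tau_1(x):=\inf\{t>0\,|\,x-tv\notin\Omega\},\qquad
\tau_2(x):=\inf\{t>0\,|\,x+tv\notin\Omega\}.
\]
These functions take values in $(0,\infty]$. They are Lebesgue measurable because their sublevel sets are analytic. Put
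\[
F_i(\e):=P(\tau_i(X)\le\e),\quad \eta_i:=\min\{1,\e/\tau_i\},\quad
w:=(\tau_1\tau_2)^{\beta},\quad h:=f/w,
\]
where an infinite $\tau_i$ is omitted from the product defining $w$. We have $m_i\le F_i$, with equality if $\Omega$ is convex. We consider the following conditions, in which $\E$ is the expectation under $f$:
\begin{gather}
\begin{cases}
m_i(\e)/g(\e)\to c_i\ \hbox{ and }\ F_i(\e)/g(\e)\to c_i&\hbox{if }\kappa<2\\
\E[\eta_i^2]/g(\e)\to c_i&\hbox{if }\kappa=2
\end{cases}\qquad(i=1,2),\tag{A}\\
S(\e):=\E[\eta_1\eta_2]=o(g(\e)),\tag{B}\\
R(\e):=\int_{\{\tau_1>\e,\ \tau_2>2\e\}}
\Bigl(\sqrt{h(x+\e v)}-\sqrt{h(x)}\Bigr)^2w(x)\,dx=o(g(\e)).\tag{C}
\end{gather}
Condition (A) concerns only the mass near the boundary. Condition (B) says that little mass is close to both ends of its chord. Condition (C) is a weakened form of the H\"older condition of \cite{IH}, without continuity and without a gain in the exponent. For example, the beta distribution with both parameters equal to $\kappa$ has $R=0$.

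\begin{thm}\label{t1}
Let $\Omega$ be open along $v$ and assume {\rm(A)}. If $\kappa\le1$, assume also {\rm(B)}. Then
\begin{equation}\label{lower}
\liminf_{\e\to+0}\frac{I^s(\e)}{g(\e)}\ge\Phi(s)\qquad(0<s<1),
\end{equation}
and the following statements are equivalent.
\begin{itemize}
\item[\rm(i)] Formula {\rm(\ref{main})} holds.
\item[\rm(ii)] $I^s(\e)/g(\e)\to\Phi(s)$ for at least one $s\in(0,1)$.
\item[\rm(iii)] Conditions {\rm(B)} and {\rm(C)} hold.
\end{itemize}
\end{thm}

\begin{thm}\label{t2}
Let $1<\kappa<2$, and let $f$ be any probability density on $\real^d$.
\begin{itemize}
\item[\rm(a)] If $m_i(\e)/g(\e)\to c_i$ for $i=1,2$, then $\limsup I^s(\e)/g(\e)\ge\Phi(s)$ for all $s\in(0,1)$. Equality for one $s$ implies {\rm(\ref{main})}.
\item[\rm(b)] Formula {\rm(\ref{main})} holds if and only if $f$ has a version which is continuous on every line parallel to $v$ and satisfies {\rm(A)}, {\rm(B)} and {\rm(C)}.
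\end{itemize}
\end{thm}

The proofs use the following notation. Put $u:=\sqrt f$ and
\begin{gather*}
\phi_s(p,q):=sp+(1-s)q-p^sq^{1-s},\qquad H(\e):=\|u(\cdot+\e v)-u\|_2,\\
D_s(\e):=\int\phi_s\bigl(f(x+\e v),f(x)\bigr)\,dx=1-e^{-I^s(\e)}.
\end{gather*}
The function $\phi_s$ is nonnegative and concave in $s$, and $2\phi_{1/2}=(\sqrt p-\sqrt q)^2$. Hence
\begin{equation}\label{comp}
\min\{s,1-s\}(\sqrt p-\sqrt q)^2\le\phi_s(p,q)\le(\sqrt p-\sqrt q)^2 .
\end{equation}
In particular, $D_s\le H^2\to0$, so we may replace $I^s$ by $D_s$ in all our statements. By dominated convergence,
\begin{equation}\label{ends}
\lim_{s\to1}D_s(\e)=m_1(\e),\qquad\lim_{s\to0}D_s(\e)=m_2(\e).
\end{equation}
Thus Theorem \ref{t2} implies that, for $1<\kappa<2$, every uniform limit $\Psi(s)$ of $I^s/g$, in any location shift family, satisfies
\[
\Psi(s)\ge\Psi(1-0)\,C_\kappa(s)+\Psi(+0)\,C_\kappa(1-s).
\]
In other words, Hayashi's limit is the smallest one with given values at $s=0$ and $s=1$. Section \ref{s4} shows that this is false for every $\kappa<1$.

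The letter $K$ denotes positive constants independent of $\e$. Potter's bound \cite[Theorem 1.5.6]{BGT} gives the following. If $0<\kappa_-<\kappa<\kappa_+$, and $G\ge0$ is bounded and is $O(g)$, then
\begin{equation}\label{potter}
G(z\e)\le K\max\{z^{\kappa_-},z^{\kappa_+}\}\,g(\e)
\end{equation}
for all $z>0$ and all small $\e$. If $\kappa<\kappa_+<2$ and $F_i=O(g)$, it follows that
\begin{equation}\label{tail}
\E[\eta_i^2;\tau_i>M\e]\le2\int_M^\infty F_i(z\e)z^{-3}\,dz\le KM^{\kappa_+-2}g(\e)\qquad(M\ge1).
\end{equation}
If $\kappa=2$ and (A) holds, put $G_i(\e):=\E[\eta_i^2]$. Comparing the integrands, we obtain
\begin{equation}\label{two}
3F_i(\e)\le4G_i(\e)-G_i(2\e)=o(g(\e)).
\end{equation}

\begin{proof}[Proof of Theorem \ref{t1}]
Let $D^\circ_s(\e)$ be the part of the integral $D_s(\e)$ over $\Omega_\e:=\{x\in\Omega\,|\,\tau_2(x)>\e\}$. The shift by $\e v$ maps $\Omega_\e$ onto $\{\tau_1>\e\}$. Since $\phi_s(p,q)\le sp+(1-s)q$, with equality when $pq=0$,
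\begin{equation}\label{split}
sm_1+(1-s)m_2\le D_s-D_s^\circ\le sF_1+(1-s)F_2 .
\end{equation}
Put $\gamma(s):=C_\kappa(s)-s$ if $\kappa<2$ and $\gamma(s):=C_2(s)$ if $\kappa=2$, and let
\[
\Phi^\circ(s):=c_1\gamma(s)+c_2\gamma(1-s).
\]
By (A), (\ref{two}) and (\ref{split}), $(D_s-D_s^\circ)/g\to\Phi(s)-\Phi^\circ(s)$ uniformly in $s$. Lemma \ref{l1} below therefore gives (\ref{lower}) and shows that (ii) implies (iii).

Under (iii), the same lemma gives $D_s^\circ/g\to\Phi^\circ(s)$ for every $s$. Since $D^\circ_s$ is concave in $s$, the convergence is uniform on compact subsets of $(0,1)$. Concavity and nonnegativity also give $D_s^\circ\le2D_t^\circ$ for $0<s<t<1/2$, and the symmetric inequality near $1$. As $\Phi^\circ$ is continuous on $[0,1]$ and vanishes at both ends, the convergence is uniform on $(0,1)$. This proves (i), which contains (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
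Suppose that $m_i/g\to c_i$ and that $\limsup D_s/g\le\Phi(s)$ for some $s$. Theorem \ref{t1} applies to the version given by Lemma \ref{l2} below. By (\ref{lower}), we have $D_s/g\to\Phi(s)$, so (\ref{main}), (B) and (C) hold. This proves (a). Since $\Phi(1)=c_1$ and $\Phi(0)=c_2$, (\ref{main}) and (\ref{ends}) imply $m_i/g\to c_i$. Hence we also obtain the necessity in (b). The sufficiency is part of Theorem \ref{t1}.
\end{proof}

\begin{lem}\label{l1}
Under the assumptions of Theorem \ref{t1}, fix $s\in(0,1)$. Then $\liminf D_s^\circ/g\ge\Phi^\circ(s)$. Moreover, $D_s^\circ/g\to\Phi^\circ(s)$ if and only if {\rm(B)} and {\rm(C)} hold.
\end{lem}

\begin{lem}\label{l2}
Let $1<\kappa<2$. Suppose that $m_i/g\to c_i$ for $i=1,2$, and that $\limsup D_s/g\le\Phi(s)$ for some $s\in(0,1)$. Then $f$ has a Borel version which is continuous on every line parallel to $v$ and satisfies {\rm(A)}.
\end{lem}

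\section{Interval and half-line support cases}\label{s3}
Now let $d=1$, $v=1$ and $\Omega=(a,b)$, where $-\infty<a<b\le\infty$. Then $m_i=F_i$ is the mass within distance $\e$ of the $i$-th end, and $F_2=0$ if $b=\infty$. Define
\[
T_M(\e):=\int_{a+M\e}^{b-(M+1)\e}\bigl(u(x+\e)-u(x)\bigr)^2dx,\qquad
J(\e):=\int_{a+\e}^{b-\e}\frac{f'(x)^2}{f(x)}\,dx .
\]
The second quantity is used only when $f$ is locally absolutely continuous on $(a,b)$.

\begin{thm}\label{t3}
For $0<\kappa<2$, formula {\rm(\ref{main})} holds if and only if
\begin{equation}\label{tight}
\frac{F_i(\e)}{g(\e)}\to c_i\quad(i=1,2)\qquad\hbox{and}\qquad
\lim_{M\to\infty}\limsup_{\e\to+0}\frac{T_M(\e)}{g(\e)}=0.
\end{equation}
If $f$ is locally absolutely continuous on $(a,b)$ and satisfies {\rm(A)}, then {\rm(\ref{main})} holds provided that
\begin{equation}\label{fisher}
\limsup_{\e\to+0}\frac{\e^2J(\e)}{g(\e)}\
\begin{cases}<\infty&0<\kappa<2\\ \le c_1+c_2&\kappa=2.\end{cases}
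\end{equation}
\end{thm}

This contains all non-regular cases of Theorems 1 and 2 of \cite{H1}. Indeed, the assumptions there on $f$ and $f'$ give (A), and they give $J(\e)=O(\e^{\kappa-2})$ for $\kappa<2$ and $J(\e)\sim-(c_1+c_2)\log\e$ for $\kappa=2$. An end with a larger exponent has $c_i=0$. No assumption on $f''$ or $f'''$ is needed. Of the four conditions at infinity, only the integrability of $(f')^2/f$ is used.

\begin{proof}
Let $\kappa<2$. Each of (\ref{main}) and (\ref{tight}) implies (A) and $H^2=O(g)$. For the former we use (\ref{ends}), and for the latter we use
\begin{equation}\label{HT}
0\le H(\e)^2-T_M(\e)\le2F_1((M+1)\e)+2F_2((M+1)\e).
\end{equation}
Condition (B) then holds automatically. If $b=\infty$, we have $S=0$. Otherwise $\max\{\tau_1,\tau_2\}\ge(b-a)/2$, so (\ref{tail}) and the Schwarz inequality give
\[
S(\e)\le K\e\,\E[\eta_1+\eta_2]=O\bigl(\e\sqrt{g(\e)}\bigr)=o(g(\e)).
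\]
By Theorem \ref{t1}, (\ref{main}) is now equivalent to $H^2/g\to2\Phi(1/2)$. By Lemma \ref{l3} below, this is equivalent to the second condition of (\ref{tight}).

For the last assertion, the Schwarz inequality gives
\begin{equation}\label{TJ}
T_M(\e)\le\e^2J(M\e)/4 .
\end{equation}
If $\kappa<2$, (\ref{fisher}) yields $\limsup T_M/g\le KM^{\kappa-2}$, so (\ref{tight}) holds. If $\kappa=2$, then (\ref{two}), (\ref{HT}) and (\ref{TJ}) with $M=1$ give $\limsup D_{1/2}/g\le(c_1+c_2)/8=\Phi(1/2)$, and Theorem \ref{t1} applies.
\end{proof}

\begin{lem}\label{l3}
In the setting of this section, let $\kappa<2$, and assume {\rm(A)} and $H^2=O(g)$. Then
\[
\lim_{M\to\infty}\lim_{\e\to+0}\frac{H(\e)^2-T_M(\e)}{g(\e)}=2\Phi(1/2).
\]
\end{lem}

The pointwise behavior of $f$ does not by itself imply (\ref{main}). For example, let $\kappa<2$, $g(\e)=\e^\kappa$, $\lambda,\mu>0$ and
\[
f(x)\propto\bigl(x(1-x)\bigr)^{\kappa-1}\bigl(1+x^\lambda\sin x^{-\mu}\bigr)^2\qquad(0<x<1).
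\]
Conditions (A) and (B) hold. The increment of $\sqrt h$ in (C) is at most $Kx^\lambda\min\{1,\e x^{-1-\mu}\}$. With $x_\e:=(\mu\e)^{1/(1+\mu)}$, this gives $R(\e)=O(x_\e^{\kappa+2\lambda}+\e^2|\log\e|)$. On $[x_\e,2x_\e]$, the number of oscillations tends to infinity, and the shift changes the phase by an amount between $2^{-2-\mu}$ and $1$. Hence $R(\e)\ge x_\e^{\kappa+2\lambda}/K$ for small $\e$. Thus (\ref{main}) holds exactly when $\lambda>\kappa\mu/2$, whereas the assumptions of \cite{H1} require $\lambda>2\mu$.

\section{Convex support case}\label{s4}
Let $\Omega\subset\real^d$, $d\ge2$, be bounded, open and convex. No smoothness of $\partial\Omega$ is required. We denote the distance to $\partial\Omega$ by $\delta$, the surface measure by $\sigma$, and the inner unit normal, which exists $\sigma$-almost everywhere, by $\mathbf n$.

\begin{thm}\label{t4}
Let $0<\kappa<2$ and $f=A\delta^{\kappa-1}$ on $\Omega$, where $A$ is a positive Lipschitz function on $\overline\Omega$. Then {\rm(\ref{main})} holds with $g(\e)=\e^\kappa$ and
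\[
c_1=\frac1\kappa\int_{\{\mathbf n\cdot v>0\}}A\,|\mathbf n\cdot v|^\kappa d\sigma,\qquad
c_2=\frac1\kappa\int_{\{\mathbf n\cdot v<0\}}A\,|\mathbf n\cdot v|^\kappa d\sigma .
\]
\end{thm}

\begin{proof}
We may take $|v|=1$. Index the chords by the points $y$ of the projection $\Pi$ of $\Omega$ on $v^\perp$, and let $\delta^*(y)$ be the maximum of $\delta$ on the chord $y$. Put $\tau:=\min\{\tau_1,\tau_2\}$. Since $\delta$ is concave on $\Omega$,
\[
\frac{\delta^*(y)}{\operatorname{diam}\Omega}\,\tau\le\delta\le\tau,\qquad|\partial_v\delta|\le\frac\delta\tau .
\]
Hence $f\le K\Lambda(y)\tau^\beta$ and $|\partial_vf|\le Kf/\tau$, where $\Lambda:=1+(\delta^*)^\beta$. The function $\delta^*$ is positive and concave on $\Pi$, so it is bounded below by a positive multiple of the distance to $\partial\Pi$. As $\beta>-1$, $\Lambda$ is integrable on $\Pi$.

Mark with the subscript $y$ the quantities formed from the restriction of $f$ to the chord $y$. The above bounds show that $F_{i,y}(\e)$ and $\e^2J_y(\e)$ are at most $K\Lambda(y)\e^\kappa$ for all $\e$ and $y$. By (\ref{comp}), (\ref{HT}) and (\ref{TJ}), the same holds for $\sup_sD_{s,y}(\e)$.

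For almost every $y$, the normal exists at both ends $\xi_1,\xi_2$ of the chord, and $\delta/\tau_i\to|\mathbf n(\xi_i)\cdot v|>0$ at $\xi_i$. Therefore
\[
F_{i,y}(\e)/\e^\kappa\to c_{i,y}:=A(\xi_i)|\mathbf n(\xi_i)\cdot v|^\beta/\kappa .
\]
Apply Theorem \ref{t3} to the normalized restriction. Since $\phi_s$ is homogeneous, $D_{s,y}/\e^\kappa\to c_{1,y}C_\kappa(s)+c_{2,y}C_\kappa(1-s)$ uniformly in $s$. Finally, integrate over $y$, using dominated convergence and $dy=|\mathbf n\cdot v|\,d\sigma$.
\end{proof}

Taking $s=1/2$, we obtain a multivariate form of Amari's Minkowski metric, whose one-dimensional value was given in \cite{H1}:
\[
\lim_{\e\to+0}\frac{H(\e)^{2/\kappa}}{\e}
=\left(\frac{2C_\kappa(1/2)}{\kappa}\int_{\partial\Omega}A\,|\mathbf n\cdot v|^\kappa d\sigma\right)^{1/\kappa}.
\]
This is a norm of $v$ if $\kappa\ge1$. For $\kappa<1$ it need not be convex: a square with constant $A$ gives a multiple of $(|v_1|^\kappa+|v_2|^\kappa)^{1/\kappa}$.

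Two examples with $d=2$ and $v=(1,0)$ explain the form of our conditions. First, let $\kappa<1$ and $f(x)=\kappa x_2^{\kappa-2}$ on $\{0<x_1<x_2<1\}$. Then $m_i=F_i\sim\e^\kappa/(1-\kappa)$ and $D_s^\circ=0$, whereas $\Phi^\circ(s)>0$ by (\ref{gamma}) below. Thus (\ref{lower}) can fail without (B), and Theorem \ref{t2}(a) does not extend to $\kappa<1$.

Second, let $f(x)\propto\exp(-x_1-x_2^2/x_1)$ on $\{x_1>0\}$. Conditions (A) and (B) hold with $g(\e)=\e^{3/2}$, and $\e^2\int_{x_1>\e}(\partial_vf)^2/f=O(g(\e))$. However, the substitution $x=(\e z_1,\sqrt\e z_2)$ and Fatou's lemma give $\liminf R/g>0$. Thus (\ref{main}) fails, and the criterion (\ref{fisher}) cannot replace (C) in higher dimensions.

\section{Consequences for large deviation theory}
Hayashi \cite{H2} studied the quantity
\[
\alpha_1(\theta):=\limsup_{\e\to+0}\frac1{g(\e)}\sup_{\{\hat\theta_n\}}\inf_{|\theta'-\theta|\le\e}
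\liminf_{n\to\infty}\frac{-1}n\log f^n_{\theta'}\{|\hat\theta_n-\theta'|>\e\},
\]
where $\{\hat\theta_n\}$ runs over sequences of estimators. Theorem 1 of \cite{H2} states that the uniform convergence (\ref{main}) implies
\[
\alpha_1(\theta)\le2^\kappa\sup_{0<s<1}\Phi(s).
\]
This explicit bound therefore holds for every density satisfying (A), (B) and (C). Theorem \ref{t1} also shows that the uniformity needs no separate verification: under its assumptions, it suffices to calculate the limit of the Hellinger distance.

The lower bound has a meaning in hypothesis testing. By Chernoff's theorem \cite{Ch}, $\sup_sI^s(\e)$ is the optimal exponent of the sum of the two error probabilities in testing $f_\theta$ against $f_{\theta+\e}$. Under the assumptions of Theorem \ref{t1}, this exponent is at least $(\sup_s\Phi(s)-o(1))g(\e)$. Hence, among these densities, those satisfying (B) and (C) are asymptotically least favorable for detecting a small shift.

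\section{Conclusion}
We have characterized formula (\ref{main}) among all densities on $\real^d$ when $1<\kappa<2$, and among all positive densities on an interval or a half-line when $0<\kappa<2$. In the other cases, our characterization presupposes that $\Omega$ is open along $v$ and that (A) holds, together with (B) if $\kappa\le1$. For $\kappa<1$, short chords can bring the limit below $\Phi$, and we do not know the smallest possible limit for general $c_1$ and $c_2$.

\appendix
\section{Proof of Lemma \ref{l1}}
We fix $s$ and write $s_1:=s$ and $s_2:=1-s$. Constants $K_n$ may depend on the positive integer $n$, but not on $\e$.

\subsection{Decomposition of $D_s^\circ$}
Let $\rho_n(z):=(1+1/z)^\beta$ for $1/n<z\le\infty$ and $\rho_n(z):=1$ for $z\le1/n$. Define
\[
k_{s,n}(z):=s\bigl(1-\rho_n(z-1)^{s-1}\bigr)+(1-s)\bigl(1-\rho_n(z)^s\bigr).
\]
For $x\in\Omega_\e$, we write $p:=f(x+\e v)$, $q:=f(x)$ and
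\[
r_1:=\rho_n(\tau_1(x)/\e),\qquad r_2:=1/\rho_n(\tau_2(x)/\e-1),\qquad r:=r_1r_2 .
\]
The shift by $\e v$ increases $\tau_1$ by $\e$ and decreases $\tau_2$ by $\e$. Hence
\begin{equation}\label{ratio}
r=\frac{w(x+\e v)}{w(x)}\quad\hbox{on}\quad U_n(\e):=\{\tau_1>\e/n,\ \tau_2>\e+\e/n\}.
\end{equation}
Put $\ell(r):=s(1-r^{s-1})p+(1-s)(1-r^s)q$. Direct calculation gives
\begin{equation}\label{point}
\phi_s(p,q)=\ell(r)+r^{s-1}\phi_s(p,rq).
\end{equation}
The numbers $r_1$ and $r_2$ lie on opposite sides of $1$. Using $1-yz=(1-y)+(1-z)-(1-y)(1-z)$, we obtain $\ell(r)=\ell(r_1)+\ell(r_2)+\omega$, where
\[
\omega:=s\,|1-r_1^{s-1}|\,|1-r_2^{s-1}|\,p+(1-s)\,|1-r_1^s|\,|1-r_2^s|\,q .
\]
We integrate (\ref{point}) over $\Omega_\e$, taking $x+\e v$ as the variable in the terms of $\ell(r_1)$ and $\ell(r_2)$ which contain $p$. The result is
\begin{equation}\label{ident}
D_s^\circ=L_n+V_n+W_n+Z_n,
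\end{equation}
where
\begin{align*}
L_n&:=\sum_{i=1}^2\E[k_{s_i,n}(\tau_i/\e)],\qquad
V_n:=\int_{\Omega_\e}\omega\,dx,\qquad
Z_n:=\int_{\Omega_\e}r^{s-1}\phi_s(p,rq)\,dx,\\
W_n&:=(1-s)\,\E[\rho_n(\tau_1/\e)^s-1;\tau_2\le\e]+s\,\E[\rho_n(\tau_2/\e)^{1-s}-1;\tau_1\le\e].
\end{align*}
We always have $V_n,Z_n\ge0$, and $W_n\ge0$ if $\kappa\ge1$. For $|t|\le1$ and $z>0$,
\begin{equation}\label{rho}
|\rho_n(z)^t-1|+|\rho_n(z-1)^t-1|\le K_n\min\{1,1/z\}.
\end{equation}
Consequently,
\begin{equation}\label{VW}
V_n+|W_n|\le K_nS(\e).
\end{equation}
This subsection has used none of (A), (B) and (C).

\subsection{Limit of $L_n$}\label{sL}
We show that (A) implies
\begin{equation}\label{Llim}
\lim_{n\to\infty}\lim_{\e\to+0}L_n/g=\Phi^\circ(s).
\end{equation}
The function $k_{s,n}$ is bounded, vanishes near $0$, and is continuous except at $1/n$ and $1+1/n$. As $z\to\infty$,
\begin{equation}\label{kinf}
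k_{s,n}(z)=\frac{s(1-s)\beta(2-\beta)}{2z^2}+O(z^{-3}).
\end{equation}
If $\kappa=2$, the event $\{\tau_i\le M\e\}$ has probability $o(g)$ for every $M$ by (\ref{two}). Then (\ref{kinf}) and (A) give (\ref{Llim}).

If $\kappa<2$, we have $F_i(z\e)/g(\e)\to c_iz^\kappa$ for all $z>0$. Weak convergence on bounded intervals and the tail bound (\ref{tail}) give
\[
L_n/g\to\sum_ic_i\kappa\int_0^\infty k_{s_i,n}(z)z^\beta dz .
\]
Integrate $k_{s,n}(z)z^\beta$ over $(0,M)$, and replace $z$ by $z+1$ in the first term of $k_{s,n}$. The mismatch of the upper limits contributes $O(M^{\beta-1})$, which tends to $0$. Hence
\begin{equation}\label{kint}
\int_0^\infty k_{s,n}(z)z^\beta dz=\int_{1/n}^\infty\phi_s\bigl((z+1)^\beta,z^\beta\bigr)dz .
\end{equation}
Next, the function
\[
Q(z):=s(1+z)^\kappa+(1-s)z^\kappa-z^{1+\beta(1-s)}(1+z)^{\beta s-1}(z+1+s)
\]
satisfies $Q(0)=s$, $Q(z)=O(z^{\kappa-2})$ as $z\to\infty$, and
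\[
Q'(z)=\kappa\phi_s\bigl((z+1)^\beta,z^\beta\bigr)-s(1-\beta s)z^{\beta(1-s)}(1+z)^{\beta s-2}.
\]
The subtracted term has integral $C_\kappa(s)$ over $(0,\infty)$. Therefore
\begin{equation}\label{gamma}
\kappa\int_0^\infty\phi_s\bigl((z+1)^\beta,z^\beta\bigr)dz=C_\kappa(s)-s=\gamma(s).
\end{equation}
This proves (\ref{Llim}). It also shows that $\gamma(s)>0$ if $\kappa\neq1$.

\subsection{Lower bound and necessity}
If $\kappa>1$, then $W_n\ge0$. If $\kappa\le1$, then $W_n=o(g)$ by (B) and (\ref{VW}). In both cases, (\ref{ident}) and (\ref{Llim}) give the lower bound.

Suppose that $D_s^\circ/g\to\Phi^\circ(s)$. Let $V_*$ and $Z_*$ be the parts of the integrals $V_n$ and $Z_n$ over $U_1(\e)$. They do not depend on $n$, and $V_*+Z_*\le D_s^\circ-L_n+o(g)$ for each $n$. Hence $V_*+Z_*=o(g)$. On $U_1(\e)$ we have $1/2\le r\le2$, so (\ref{comp}) and (\ref{ratio}) give $R\le KZ_*$. This proves (C).

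It remains to prove (B) for $\kappa>1$. In this case, $\e/\tau_i\le K|1-r_i^s|$ on $U_1(\e)$, so that
\[
S_*(\e):=\E\left[\frac{\e^2}{\tau_1\tau_2};U_1(\e)\right]\le KV_*=o(g(\e)).
\]
For every positive integer $j$,
\[
S(\e)\le j^2S_*(\e/j)+F_1(\e/j)+F_2(2\e/j).
\]
Thus $\limsup S/g\le Kj^{-\kappa}$ with $K$ independent of $j$, and (B) follows.

\subsection{Sufficiency}
Assume (B) and (C). By (\ref{ident}), (\ref{VW}) and (\ref{Llim}), it suffices to prove
\begin{equation}\label{Zlim}
\lim_{n\to\infty}\limsup_{\e\to+0}Z_n/g=0.
\end{equation}
For $x\in U_n(\e)$, the points $x_j:=x+j\e v/n$ $(0\le j<n)$ belong to $U_1(\e/n)$, and $w(x+\e v)\le K_nw(x_j)$. Write $\sqrt{h(x+\e v)}-\sqrt{h(x)}$ as the sum of the $n$ increments starting at these points. By (\ref{comp}), (\ref{ratio}) and the Schwarz inequality, the part of $Z_n$ over $U_n(\e)$ is at most $K_nR(\e/n)=o(g(\e))$.

On $\Omega_\e\setminus U_n(\e)$, the integrand of $Z_n$ is at most $p+q+|\ell(r)|$ by (\ref{point}). If $\tau_1(x)\le\e/n$, then $r=r_2$, and $\eta_1\ge1/2$ at both $x$ and $x+\e v$. If $\tau_2(x)\le\e+\e/n$, then $r=r_1$, and $\eta_2\ge1/2$ at both points. By (\ref{rho}), the integral of $|\ell(r)|$ over this set is therefore at most $K_nS=o(g)$. The integral of $p+q$ is at most
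\[
\sum_{i=1}^2\bigl(F_i(\e/n)+F_i(\e+\e/n)-F_i(\e)\bigr).
\]
After division by $g(\e)$, this tends to $(c_1+c_2)(n^{-\kappa}+(1+1/n)^\kappa-1)$ if $\kappa<2$, and to $0$ if $\kappa=2$. We obtain (\ref{Zlim}). \qed

\section{Proof of Lemma \ref{l2}}
\subsection{Continuous version and the order of $F_i$}
By (\ref{comp}), we have $H^2=O(g)$. Fix $\kappa_-\in(1,\kappa)$. Then $\int_0^\infty H(t)^2t^{-1-\kappa_-}dt<\infty$. By Fubini's theorem, the restriction of $u$ to almost every line parallel to $v$ belongs to the $L^2$ Sobolev space of order $\kappa_-/2>1/2$, and so has a continuous version. On these lines, which form a Borel set, we replace $u(x)$ by $\lim_{j\to\infty}j\int_0^{1/j}u(x+tv)\,dt$. On the other lines, we put $u=0$. This is the required version, and its set $\Omega$ is open along $v$.

We now use Kolmogorov's dyadic chaining. If $\tau_2(x)\le\e$, then $u$ vanishes at a point of the segment from $x$ to $x+\e v$. By continuity,
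\[
u(x)\le\sum_{j=0}^\infty\max_{0\le l<2^j}
\bigl|u(x+(l+1)2^{-j}\e v)-u(x+l2^{-j}\e v)\bigr| .
\]
Taking $L^2$ norms and using (\ref{potter}), we obtain
\[
\sqrt{F_2(\e)}\le\sum_{j=0}^\infty2^{j/2}H(2^{-j}\e)
\le K\sqrt{g(\e)}\sum_{j=0}^\infty2^{j(1-\kappa_-)/2}.
\]
Thus $F_2=O(g)$. Replacing $v$ by $-v$ gives $F_1=O(g)$.

\subsection{Limit of $F_i/g$}
Take any sequence $\e_j\to+0$. By Helly's theorem, along a subsequence, $F_i(z\e_j)/g(\e_j)$ converges to a nondecreasing right-continuous function $N_i(z)$ at its continuity points, for $i=1,2$. Since $m_i\le F_i=O(g)$,
\[
\chi_i(z):=z^{-\kappa}N_i(z)-c_i\quad\hbox{satisfies}\quad0\le\chi_i\le K .
\]
It suffices to prove that $\chi_1=\chi_2=0$.

Since $\kappa>1$, (\ref{ident}) and (\ref{split}) give $L_n\le D_s-sm_1-(1-s)m_2$. Put $\e=t\e_j$, divide by $g(\e_j)$, and pass to the limit, using (\ref{tail}) as in Section \ref{sL}. For all $n$ and all $t>0$ outside a countable set, we obtain
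\begin{equation}\label{blow}
\sum_i\int_0^\infty k_{s_i,n}(z/t)\,dN_i(z)\le\Phi^\circ(s)\,t^\kappa .
\end{equation}
As $n\to\infty$, $k_{s,n}$ converges pointwise to
\[
k_s(z):=s\bigl(1-(1-1/z)^{\beta(1-s)}\bigr)\mathbf 1_{\{z>1\}}+(1-s)\bigl(1-(1+1/z)^{\beta s}\bigr).
\]
Moreover, $|k_{s,n}(z)|\le K\min\{z^{-1},z^{-2}\}$ uniformly in $n$. This bound is integrable with respect to $dN_i$, because $N_i(z)\le Kz^\kappa$ and $1<\kappa<2$. Hence (\ref{blow}) holds with $k_{s_i}$ in place of $k_{s_i,n}$.

Let $\nu_i$ be the Stieltjes measure $-dk_{s_i}$ on $(0,\infty)$, so that $k_{s_i}(z)=\nu_i([z,\infty))$. It consists of an atom at $1$ and a locally integrable density, which is $O(y^{-1-\beta s_i})$ at $0$ and $O(y^{-3})$ at infinity. Therefore
\begin{equation}\label{nu}
\int y^\kappa(1+|\log y|)\,|\nu_i|(dy)<\infty,\qquad
\int y^\kappa\,\nu_i(dy)=\gamma(s_i)>0,
\end{equation}
where the second relation follows from Fubini's theorem, (\ref{kint}) and (\ref{gamma}). Fubini's theorem also gives $\int k_{s_i}(z/t)\,dN_i(z)=\int N_i(ty)\,\nu_i(dy)$. Thus (\ref{blow}) becomes
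\begin{equation}\label{conv}
\sum_i\int\chi_i(ty)\,y^\kappa\,\nu_i(dy)\le0\qquad\hbox{for almost all }t>0.
\end{equation}

The measures $\nu_i$ are signed, so we argue in two steps. First, integrate (\ref{conv}) with respect to $dt/t$ over $[1/M,M]$. Since
\[
\left|\int_{1/M}^M\bigl(\chi_i(ty)-\chi_i(t)\bigr)\frac{dt}t\right|\le2K|\log y|,
\]
(\ref{nu}) shows that $\sum_i\gamma(s_i)\int_{1/M}^M\chi_i(t)\,dt/t$ is bounded in $M$. Hence each $\chi_i$ is integrable with respect to $dt/t$. Second, integrate (\ref{conv}) over $(0,\infty)$. Fubini's theorem now applies and gives
\[
\sum_i\gamma(s_i)\int_0^\infty\chi_i(t)\,\frac{dt}t\le0 .
\]
As $\chi_i$ is nonnegative and right-continuous, it vanishes identically. Thus $F_i/g\to c_i$, and (A) holds. \qed

\section{Proof of Lemma \ref{l3}}
Put $u_\e(z):=\sqrt{\e/g(\e)}\,u(a+\e z)$. This function is nonnegative and vanishes for $z<0$. By (A) and (\ref{potter}), for $z>0$ and $0<t\le1$,
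\[
\int_0^zu_\e^2=\frac{F_1(z\e)}{g(\e)}\to c_1z^\kappa,\qquad
\|u_\e(\cdot+t)-u_\e\|_2^2=\frac{H(t\e)^2}{g(\e)}\le Kt^{\kappa/2}.
\]
By the Kolmogorov--Riesz theorem, every sequence $u_{\e_j}$ with $\e_j\to+0$ has a subsequence converging in $L^2$ on every bounded interval. The first relation identifies the limit as $\sqrt{c_1\kappa}\,z^{\beta/2}\mathbf 1_{\{z>0\}}$. Hence the whole family converges, and
\[
\frac1{g(\e)}\int_{-\infty}^{a+M\e}\bigl(u(x+\e)-u(x)\bigr)^2dx\to
c_1\left(1+2\kappa\int_0^M\phi_{1/2}\bigl((z+1)^\beta,z^\beta\bigr)dz\right).
\]
By (\ref{gamma}), the right-hand side tends to $2c_1C_\kappa(1/2)$ as $M\to\infty$. If $b<\infty$, reflection gives the same result for the integral over $(b-(M+1)\e,\infty)$, with $c_2$ in place of $c_1$. If $b=\infty$, this integral is absent and $c_2=0$. The sum of the two integrals is $H^2-T_M$, which proves the lemma. \qed

\end{document}
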